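# The optHSIC test can be inconsistent once the censored outnumber those at risk

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We construct a fixed, compactly supported alternative against which optHSIC, the optimal transport test of independence between a covariate and a right-censored lifetime, is not consistent. The covariate has a singular distribution in the plane, and censoring depends on it. Along a set of sample sizes of upper density one, the asymptotic power exceeds the nominal level by at most a prescribed margin, whichever optimal plans are used.

We also determine where such failures begin, for bounded covariates and observed times of finite mean. If the plans keep common mass in place, optHSIC detects every dependence that appears while more individuals are at risk than have been censored. The example shows that this threshold is sharp. If censoring is independent of the covariate, optHSIC detects every dependence that appears during follow-up, for any optimal plans.

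## 2 Introduction

We study the consistency of optHSIC, introduced by Rindt, Sejdinovic and Steinsaltz (2019). The test uses optimal transport to replace a right-censored sample by an uncensored one, and then runs a distance covariance permutation test. Its authors prove that the level is correct when censoring is independent of the covariate, and they leave consistency open. They also give a two-group example with poor power at one sample size, which does not decide the asymptotic question.

Without censoring, the permutation test is consistent for compactly supported distributions (Rindt, Sejdinovic and Steinsaltz, 2020). With censoring, Fernández et al. (2021) prove consistency of a different procedure, the kernel log-rank test, under sufficient follow-up. They observe that the optHSIC transformation loses information, and support this by simulation. We are not aware of an earlier proof or disproof of consistency for optHSIC.

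We show that the loss can be so complete that no consistency theorem holds for all compactly supported alternatives. The relevant quantity is the number at risk, divided by the number at risk or already censored. Above one half, an effect on the hazard cannot be cancelled by a transport plan that keeps common mass in place. Below one half it can.

The main difficulty is that the population transport problem in our example has many solutions, some of which retain the signal. This non-uniqueness is a classical feature of the Euclidean cost (Santambrogio, 2015, Chapter 3). The solution selected by entropic regularization has been studied by Di Marino and Louet (2018) and by Nutz and Zhong (2026), among others. Here the selection is made by the sample, and we need to control *every* optimal plan of the empirical problem with error $o(n^{-1/2})$.

Section 3 recalls the test. Section 4 presents the example, and Section 5 gives the matching consistency results. Proofs are in the Appendix.

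## 3 Background Material

### 3.1 Right-censored lifetimes

We observe $n$ i.i.d. copies of $(X,Z,\Delta)$, where $X\in\mathbb R^d$, $Z=\min\{T,C\}$ and $\Delta=1\{T<C\}$. Two assumptions are in force throughout.

**Assumption 1:** $T$ and $C$ are independent given $X$. The lifetime $T$ has a conditional density, with hazard $\lambda(t|x)$, and $Z$ has no atoms.

**Assumption 2:** $X$ is bounded and $EZ<\infty$.

Let $\nu$ be the law of $X$ and $\rho_t$ its law given $Z\ge t$. We write $\mu f=\int f\,d\mu$ and $\bar\lambda(t)=\rho_t\lambda(t|\cdot)$. Where $\mathbb P(Z\ge t)>0$, define
$$\theta(t)=\frac{\mathbb P(Z\ge t)}{\mathbb P(Z\ge t)+\mathbb P(Z<t,\Delta=0)} .$$
This function is continuous and nonincreasing, and $\theta(0)=1$.

### 3.2 The transformation

Just before time $t$, let $A_t=\{i:Z_i\ge t\}$ be the risk set. Let $L_t$ be the *pool* of indices that have not yet been given a synthetic time; initially it contains all indices. Denote the sizes of these sets by $a_t\le l_t$, and the empirical laws of their covariates by $\hat\rho_t$ and $\hat\nu_t$. We often omit $t$.

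An optimal plan is a nonnegative matrix $P_t=(P_{ij})_{i\in A,j\in L}$, with row sums $1/a$ and column sums $1/l$, that minimizes $\sum P_{ij}|X_i-X_j|$. We also regard it as a coupling of $\hat\rho_t$ and $\hat\nu_t$, whose cost is $W_1(\hat\rho_t,\hat\nu_t)$.

If individual $i$ has an observed event at $t$, an index $j$ is drawn with probability $aP_{ij}$. It leaves the pool and receives the synthetic time $t$. Indices that are never drawn receive the time $Z_{\max}=\max_iZ_i$.

A *solver* is any measurable rule that chooses an optimal plan from the covariates and the history before $t$. That the plan does not depend on who is about to fail is also used in the validity proof of Rindt et al. (2019). Individual $i$ has event intensity $1\{Z_i\ge t\}\lambda(t|X_i)$, so
$$\text{pool member } j \text{ is drawn at rate }\ a\sum_i P_{ij}\,\lambda(t|X_i). \tag{1}$$

A plan *keeps common mass in place* if it gives each pair $(x,x)$ the mass $\min(\hat\rho\{x\},\hat\nu\{x\})$. The first statement of the next lemma is classical.

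**Lemma 3.1.** *Some optimal plan keeps common mass in place, and all do if no sample point lies strictly between two others on a line. If a solver always keeps common mass in place, then $P_t\{(x,x)\}\ge(a_t/l_t)\hat\rho_t\{x\}$ for all $t$ and $x$.*

*Proof.* See Appendix.

In particular, every solver keeps common mass in place when $d\ge2$ and $X$ has a density.

### 3.3 The test

Let $\phi$ be a feature map into a Hilbert space $\mathcal H$ with $\langle\phi(x),\phi(y)\rangle=|x|+|y|-|x-y|$. Then $\phi(0)=0$ and $\|\phi(x)-\phi(y)\|^2=2|x-y|$. The kernel on times is $2\min(s,t)$. Hence $n^2/2$ times the HSIC of the synthetic sample equals
$$Q=\int_0^{Z_{\max}}\|U_t\|^2dt,\qquad U_t=\sum_{j\in L_t}\Big(\phi(X_j)-\frac1n\sum_{i=1}^n\phi(X_i)\Big).$$
Independent uniform permutations of the covariates give $Q^{(1)},\dots,Q^{(B)}$. With ties broken at random, optHSIC rejects if $Q$ is among the $\lfloor\alpha(B+1)\rfloor$ largest of the $B+1$ values. We fix $\alpha\in(0,1)$ and $B$ with $\alpha(B+1)\ge1$.

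## 4 A dependence that the transformation erases

### 4.1 Definition of the example

The example has a planar version (a) and a one-dimensional version (b). Choose $\theta_0,q\in(0,1)$ and $g\in(1/2,1)$, and put $\beta=g(1-q)/q$. We require
$$\theta_0(1+\beta)+g<1\ \text{ in (a)},\qquad \theta_0(1+\beta)<1\ \text{ in (b)}. \tag{2}$$
Taking $g$ close to $1/2$ and $q$ close to $1$ allows any $\theta_0<1/2$ in (a), and any $\theta_0<1$ in (b).

*Levels.* Let $J$ have distribution $\nu(k)=(1-q)q^k$, $k\ge0$. Define a second distribution by
$$\rho(0)=(1-g)\nu(0),\qquad \rho(k)=(1-g)\nu(k)+g\nu(k-1)=(1+\beta)\nu(k)\quad(k\ge1).$$
Put $h_k=\frac12\big(-(1-g)/g\big)^k$. Then $\sum|h_k|<\infty$, and
$$\sum_{j>k}(\rho(j)-\nu(j))=g\nu(k),\qquad (1-g)h_k+gh_{k+1}=0,\qquad \sum_k\rho(k)h_k=0. \tag{3}$$

*Covariate.* Let $r_0=0$ and $r_k=2-1/k$ for $k\ge1$. In (b), set $X=r_J$. In (a), set $X=r_J(\cos\Xi,\sin\Xi)$, with an angle $\Xi$ independent of $J$.

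To define $\Xi$, take integers $n_1=2$ and $n_m$ with $\log n_m\ge4n_{m-1}^7$. Put
$$\Xi=\sum_{m\ge1}\xi_mn_m^{-7},$$
where the digits $\xi_m$ are independent and uniform on $\{0,\dots,n_m^3-1\}$. The set of integers $\mathcal N=\bigcup_{m\ge2}[\sqrt{n_m},n_m]$ has upper density one.

*Times.* Let $I=[1,1+\tau]$, with $\tau>0$ small. Given $X$ with $J=k$, the times $T$ and $C$ are independent, with the following laws.

- $T$ exceeds $1$ and has hazard $1+h_k$ on $I$. Its remaining mass is uniform on $[2,3]$.
- With probability $1-\theta_0\rho(k)/\nu(k)$, $C$ is uniform on $[0,1]$. Otherwise it exceeds $1$, has hazard $1-h_k$ on $I$, and its remaining mass is uniform on $[3,4]$.

The two hazards sum to $2$, so
$$\mathbb P(Z\ge t,J=k)=\theta_0\rho(k)e^{-2(t-1)},\qquad t\in I. \tag{4}$$
Thus the level of an individual at risk has law $\rho$ throughout $I$, and $\theta(t)\ge\theta_0e^{-2\tau}$ there. Also $\mathbb P(\Delta=0)\le1-\theta_0+2\tau$.

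The dependence is plainly visible in the censored data. On $I$, the hazard at the origin is $3/2$, while the average hazard in the risk set is $1$. Moreover $T\le3$, and $\mathbb P(C>3|X)$ is bounded away from zero. The kernel log-rank test with Gaussian kernels is therefore consistent against this alternative (Fernández et al., 2021, Theorem 5.3).

In (a), the angle has no atoms and lies in $[0,1]$, and a line meets each circle at most twice. Almost surely, then, no sample point lies strictly between two others, and every solver keeps common mass in place.

### 4.2 Intuition behind the example

The risk set has too little mass at the origin, so the plan must move mass inward. Suppose it does so one level at a time. By (3), a fraction $g$ of level $k$ in the pool is then supplied from level $k+1$, and the rest from level $k$. By (1), level $k$ is drawn at a rate per member proportional to
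$$(1-g)(1+h_k)+g(1+h_{k+1})=1.$$
The dependence has disappeared.

At the population level, sending mass straight to the origin is just as cheap. In the sample it is not. A move between two distinct points of one circle has a cost of first order in their angle. Passing mass along between different circles adds a cost of only second order. The widely separated scales of $\Xi$ make this comparison decisive.

The alternating solution $h_k$ decays only if $g>1/2$. By Lemma 3.1, a fraction of about $\theta$ of the mass cannot move, so $g$ is at most about $1-\theta$. This is the origin of the threshold.

### 4.3 The power of optHSIC in the example

**Theorem 4.1.** *Fix parameters satisfying (2), and let $\eta>0$. For every sufficiently small fixed $\tau>0$ the following hold.*

*(a) In the planar version, for every solver,*
$$\limsup_{n\to\infty,\ n\in\mathcal N}\mathbb P(\text{optHSIC rejects})\le\alpha+\eta .$$

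*(b) In the one-dimensional version, if the solver uses the quantile coupling, the same bound holds with $n$ running through all integers.*

*Proof.* See Appendix.

The distribution is fixed before $n$ tends to infinity. In (a), for any $\theta_*<1/2$ we can arrange that $\theta(t)>\theta_*$ throughout $I$. In (b), the probability of censoring can be arbitrarily small.

## 5 Consistency of optHSIC

The next theorem shows that a failure of type (a) cannot occur any earlier.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and let the solver keep common mass in place. Suppose that, for a set of times $t$ of positive Lebesgue measure, $\theta(t)>1/2$ and $\lambda(t|\cdot)$ is not $\rho_t$-almost surely constant. Then the power of optHSIC tends to one.*

*Proof.* See Appendix.

By Theorem 4.1(a), the constant $1/2$ cannot be lowered. By Theorem 4.1(b), the condition on the solver cannot be dropped. Both restrictions disappear in the setting where Rindt et al. (2019) prove that the level is correct.

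**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let $C$ be independent of $X$. Suppose that $X$ and $1\{T>t_1\}$ are dependent for some $t_1$ with $\mathbb P(Z>t_1)>0$. Then, for every solver, the power of optHSIC tends to one.*

*Proof.* See Appendix.

Table 1 collects the results.

| Censoring | Solver | Dependence appears while | Consistent |
|---|---|---|---|
| Independent of $X$ | Any | $\mathbb P(Z>t)>0$ | Yes (Theorem 5.2) |
| May depend on $X$ | Keeps common mass in place | $\theta>1/2$ | Yes (Theorem 5.1) |
| May depend on $X$ | Any, $d=2$ | $\theta>\theta_*$, for a given $\theta_*<1/2$ | Not always (Theorem 4.1(a)) |
| May depend on $X$ | Quantile coupling, $d=1$ | $\theta>\theta_*$, for a given $\theta_*<1$ | Not always (Theorem 4.1(b)) |

*Table 1: Consistency of optHSIC under Assumptions 1 and 2.*

## 6 Discussion

We have shown that the consistency of the uncensored permutation test does not extend to optHSIC in general, and that no choice among optimal plans restores it. For solvers that keep common mass in place, the guarantee extends exactly to the time when the censored become as numerous as those at risk. In one dimension, such a solver has a guarantee that the quantile coupling lacks.

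The example relies on an exact cancellation, and we do not suggest that it is typical of applications. We do not know whether inconsistency is possible for covariates with a density in dimension $d\ge2$. Nor do we know whether some planar example satisfies the bound of Theorem 4.1(a) along all sample sizes.

## A Appendix

### A.1 Proof of Lemma 3.1

Suppose $P\{(x,x)\}<\min(\hat\rho\{x\},\hat\nu\{x\})$. Then $x$ sends mass to some $y\ne x$ and receives mass from some $x'\ne x$. Rerouting a small amount to $(x,x)$ and $(x',y)$ does not increase the cost. It decreases the cost unless $x$ lies between $x'$ and $y$. The first statement follows by taking an optimal plan with maximal diagonal mass.

For the second, let $A\{y\}$ and $L\{y\}$ be the multiplicities of $y$ in the risk set and the pool. We show by induction that $A\{y\}\le L\{y\}$ for all $y$. Censoring preserves this inequality, and so does a draw when the inequality is strict.

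If $A\{y\}=L\{y\}$, then $\hat\nu\{y\}\le\hat\rho\{y\}$, so $y$ receives mass only from itself. A copy of $y$ can then be drawn only when a copy of $y$ leaves the risk set. This completes the induction. Consequently $\min(\hat\rho\{x\},\hat\nu\{x\})\ge A\{x\}/l$. ∎

### A.2 Proof of Theorem 4.1

In this section, $c>0$ and the constants in $O(\cdot)$ and $\lesssim$ depend only on $\theta_0,g,q$. We take $\tau$ small in terms of these parameters, and then $n$ large. All bounds are uniform over the solvers considered. Write $h(x)=h_k$ when $|x|=r_k$.

In (a), let $n\in[\sqrt{n_m},n_m]$. A *sector* consists of the nonzero points of the support that share their first $m-1$ digits. The growth of $n_m$ gives the following facts.

- There are $N\le\log n$ sectors, all equally likely.
- Angles in different sectors differ by at least $n_{m-1}^{-7}/2\ge1/\log n$.
- Angles in one sector differ by at most $\delta=2n_m^{-4}$.
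- With probability at least $1-n^2/n_m^3$, the sampled $m$-th digits are distinct. Any two sample points on the same circle are then at least $n_m^{-7}/4$ apart.

In (b), there is a single sector and $\delta=0$.

For $k\ge1$, the *cell* $(s,k)$ is level $k$ of sector $s$. Its population masses are $\nu(s,k)=\nu(k)/N$ and $\rho(s,k)=\rho(k)/N$. For $k\ge0$, define
$$E_{s,k}=\bigcup_{j>k}(s,j),\qquad G_{s,k}=\hat\rho(E_{s,k})-\hat\nu(E_{s,k}).$$
Let $K$ and $K'$ be the least integers with $q^K\le n^{-3/4}$ and $q^{K'}\le n^{-2/3}$. We write $A_t(E)$ and $L_t(E)$ for the numbers of covariates in a set $E$.

Let $\mathcal G$ be the event that, in (a), the $m$-th digits are distinct, and that for all $t\in I$,
$$\Big|\frac{L_t(E)}{n\nu(E)}-1\Big|\le3\tau,\qquad \Big|\frac{A_t(E)}{n\theta_0\rho(E)}-1\Big|\le3\tau .$$
Here $E$ ranges over the whole space and over the sets $(s,k)$ and $E_{s,k}$ with $k\le K$.

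**Lemma A.1.** *We have $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, for $t\in I$,*
$$G_{s,k}>0\quad(0\le k\le K),\qquad G_{s,k}<\hat\nu(s,k)\quad(1\le k\le K). \tag{5}$$
*In (a), moreover,*
$$\hat\nu(s,k)-A(s,k)/l-G_{s,k}\ge c\,\nu(s,k)\quad(1\le k\le K). \tag{6}$$

*Proof.* The counts are monotone, so only the endpoints of $I$ matter. There are $O(\log^2n)$ sets $E$, each with $n\nu(E)\ge cn^{1/4}/\log n$. The count $L_1(E)$ is binomial, and so is $A_t(E)$, with mean given by (4). By (1), draws from $E$ during $I$ have total rate at most $\frac32L_1(E)$. Chebyshev's inequality and a union bound give $\mathbb P(\mathcal G)\to1$.

On $\mathcal G$, (3) gives $G_{s,k}=(g+O(\tau))\nu(k)/N$. Also $\hat\nu(s,k)=(1+O(\tau))\nu(s,k)$ and $A(s,k)/l=(\theta_0(1+\beta)+O(\tau))\nu(s,k)$. Now use (2). ∎

The next lemma determines the plan accurately enough to cancel the signal. Put
$$b_{s,k}=\sum_{j\in L:\,X_j\in(s,k)}\ \sum_{i\in A}P_{ij}h(X_i).$$

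**Lemma A.2.** *On $\mathcal G$, for all $t\in I$,*
$$\sum_s\sum_{k\ge1}\big|b_{s,k}-h_k\big(\hat\nu(s,k)-G_{s,k}/g\big)\big|\lesssim n^{-2/3}.$$
*This holds for every optimal plan in (a), and for the quantile coupling in (b).*

*Proof.* Levels $k\ge K'$ have mass $O(n^{-2/3})$ under $\hat\rho+\hat\nu$. Since $\sum|h_k|<\infty$, their contribution is $O(n^{-2/3})$.

For $1\le k<K'$, we show that $(s,k)$ receives mass $G_{s,k}$ from $(s,k+1)$ and mass $\hat\nu(s,k)-G_{s,k}$ from itself, with an error of $O(n^{-3/4}\log^2n)$. This suffices, because there are $O(\log^2n)$ such cells and, by (3),
$$h_k(\hat\nu(s,k)-G_{s,k})+h_{k+1}G_{s,k}=h_k(\hat\nu(s,k)-G_{s,k}/g).$$

In (b), let $R_k$ and $S_k$ be the masses of the levels above $k$ under $\hat\rho$ and $\hat\nu$. By (5), $R_{k+1}<S_k<R_k<S_{k-1}<R_{k-1}$. The quantile coupling therefore has exactly the stated flows.

We treat (a) in three steps. Define the excess cost
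$$\operatorname{exc}(x,y)=|x-y|-|x|+|y|\in[0,4].$$
The marginals are fixed, so an optimal plan minimizes total excess. We have $\operatorname{exc}(x,0)=0$. For distinct $x,y$ with $|x|\ge|y|>0$ and angle $\gamma$ between them,
$$\operatorname{exc}(x,y)=\frac{4|x||y|\sin^2(\gamma/2)}{|x-y|+|x|-|y|}. \tag{7}$$

*Step 1: almost all mass moves inward within a sector.* Call $(x,y)$ *regular* if $y=0$, or if $x$ and $y$ share a sector and $|x|\ge|y|$. A regular pair has excess at most $2\delta$.

An irregular pair with $y$ at level at most $K$ has excess at least $c/\log^2n$. Indeed, if $|x|<|y|$, the excess is at least $2(|y|-|x|)\ge2/K^2$. Otherwise the sectors differ and (7) applies.

By (5), for each $1\le k\le K$, sector $s$ has more $\hat\rho$-mass than $\hat\nu$-mass at levels $k$ and above. We can therefore fill the cells $(s,K),(s,K-1),\dots,(s,1)$ in turn using regular pairs. Send the remaining mass arbitrarily to the origin and to the levels above $K$. This plan has total excess $O(\delta+q^K)=O(n^{-3/4})$.

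The levels above $K$ receive mass $O(n^{-3/4})$ in any plan. Hence the total mass $\omega$ of irregular pairs in an optimal plan satisfies
$$\omega\lesssim n^{-3/4}\log^2n.$$

Let $D_{s,k}$ be the mass of regular pairs that leave $E_{s,k}$. Every pair that enters $E_{s,k}$ is irregular, so $|D_{s,k}-G_{s,k}|\le\omega$.

*Step 2: each cell contains a costly pair.* Fix $1\le k\le K'$. The cell $(s,k)$ receives mass $\hat\nu(s,k)$. Of this mass:

- at most $A(s,k)/l$ comes from index pairs $(i,i)$;
- at most $D_{s,k}$ comes from $E_{s,k}$;
- at most $\omega$ comes from irregular pairs.

By (6), what remains is at least $c\nu(s,k)-2\omega$. This is positive, since $\nu(s,k)\gtrsim n^{-2/3}/\log n$. So the plan uses a pair $(x,y)$ of distinct sample points in $(s,k)$, and
$$\operatorname{exc}(x,y)=|x-y|\ge n_m^{-7}/4.$$

*Step 3: no regular pair skips a cell.* Suppose the plan also uses a regular pair $(x',y')$, with $x'\in E_{s,k}$ and $y'$ at a level below $k$. Reroute a small mass from $(x,y)$ and $(x',y')$ to $(x',y)$ and $(x,y')$.

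Each new pair either ends at the origin or joins different levels of one sector. By (7), its excess is at most
$$\frac{2\delta^2}{r_{k+1}-r_k}=2\delta^2k(k+1)\lesssim n_m^{-8}\log^2n_m.$$
The total cost strictly decreases, which contradicts optimality.

For $1\le k<K'$, neither $(s,k)$ nor $(s,k+1)$ is skipped. All of $D_{s,k}$ therefore goes from $(s,k+1)$ to $(s,k)$. The only other regular pairs that end in $(s,k)$ start there. This gives the stated flows, with error $O(\omega)$. ∎

**Lemma A.3.** *We have $E\big[1_{\mathcal G}\sup_{t\le2}\|U_t\|\big]\lesssim\sqrt{\tau n}$.*

*Proof.* Choose a unit vector $e_s$ in each sector. For a summable array $u=(u_{s,k})_{k\ge1}$, define the seminorm
$$[u]=\sum_{k\ge1}\Big\|\sum_su_{s,k}\phi(e_s)\Big\|.$$
We have $[u]\le\sqrt2\sum|u_{s,k}|$. Since the kernel is homogeneous of degree one, also $\|\sum u_{s,k}\phi(r_ke_s)\|\le\sqrt2[u]$. Since $\sum|h_k|<\infty$, the arrays $(h_ku_{s,k})$ and $(h_k\sum_{j>k}u_{s,j})$ have seminorm $O([u])$.

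For $t\in I$, put
$$Y_t(s,k)=L_t(s,k)-l_t\nu(s,k),\quad V_t(s,k)=A_t(s,k)-a_t\rho(s,k),\quad H_t=\sum_{i\in A_t}h(X_i).$$
By (3) and (4), each of $Y_1$, $V_t$ and $H_t$ is a sum of $n$ centred i.i.d. terms. For $Y_1$ and $V_t$, the level-$k$ component of one term, viewed in $\mathcal H$, has second moment $O(\nu(k))$. As $\sum_k\sqrt{\nu(k)}<\infty$,
$$E[Y_1]+E[V_t]+E|H_t|\lesssim\sqrt n. \tag{8}$$

By (1), draws from $(s,k)$ occur at rate $a(\hat\nu(s,k)+b_{s,k})$, and the total rate is $a+H_t$. Hence
$$Y_t(s,k)-Y_1(s,k)=M_t(s,k)-\int_1^t\Big(\frac alY(s,k)+ab_{s,k}-\nu(s,k)H\Big)dv, \tag{9}$$
where $M$ is a martingale.

At each draw, the level-$k$ component of $M$ jumps by at most $\sqrt2(1\{\text{the draw is from level }k\}+\nu(k))$ in norm. Each pool member is drawn at rate at most $3/2$. The expected quadratic variation of this component on $I$ is therefore $O(\tau n\nu(k))$. Doob's inequality gives
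$$E\sup_{t\in I}[M_t]\lesssim\sqrt{\tau n}. \tag{10}$$

The first identity in (3) removes the constant term from the expression in Lemma A.2:
$$a\Big(\hat\nu(s,k)-\frac{G_{s,k}}g\Big)=\frac alY(s,k)-\frac1g\sum_{j>k}\Big(V(s,j)-\frac alY(s,j)\Big).$$
Thus, on $\mathcal G$, the integrand in (9) has seminorm $O([Y]+[V]+|H|+n^{1/3})$. Gronwall's inequality, applied pathwise, together with (8) and (10), yields
$$E\Big(1_{\mathcal G}\sup_{t\in I}[Y_t-Y_1]\Big)\lesssim\sqrt{\tau n}.$$

Replacing a covariate in $(s,k)$ by $r_ke_s$ changes its feature vector by $O(\sqrt\delta)=O(n^{-2})$. Since $\phi(0)=0$,
$$U_t=\sum_{s,k}\Big(Y_t(s,k)-\frac{l_t}nY_1(s,k)\Big)\phi(r_ke_s)+O(1/n).$$
On $\mathcal G$ we have $1-l_t/n\le3\tau$, so the bound follows for $t\in I$. Finally, $U_t$ vanishes before time $1$ and is constant between $1+\tau$ and $2$. ∎

*Completion of the proof.* Suppose the theorem is false. Then there are values $\tau\to0$, solvers, and sample sizes $n\to\infty$ along which the rejection probability exceeds $\alpha+\eta$. Choose each $n$ so large that the lemmas apply and $\mathbb P(\mathcal G)\to1$.

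Along this sequence, in probability,
$$\sup_{t\le2}\frac{\|U_t\|}{\sqrt n}\to0,\qquad Z_{\max}\to3,\qquad \frac{l_t}n\to1-\theta_0(t-2)_+\quad(0\le t\le3).$$
The law $\nu$ does not depend on $\tau$. The empirical laws of the full sample and of $L_2$ both converge to $\nu$.

Condition on the covariates, the history up to time $2$, and the ordered event times after time $2$. Nobody is censored during $[2,3]$, and those at risk fail in uniformly random order. The column sums of the plans then make each draw uniform on the current pool. For $t\ge2$,
$$U_t=\frac{l_t}{l_2}U_2+\sum_{j\in L_t}\Big(\phi(X_j)-\frac1{l_2}\sum_{i\in L_2}\phi(X_i)\Big).$$
The first term is $o_p(\sqrt n)$. The second is a centred sum obtained by sampling without replacement from $L_2$. The $B$ permuted processes are sums of the same kind from the full sample. All $B+1$ processes are conditionally independent.

For bounded arrays $c_n$ and a uniform permutation $\pi$, the centred sum $n^{-1/2}\sum_ic_n(i,\pi(i))$ is asymptotically normal whenever its variance converges (Hoeffding, 1951). This gives convergence of the finite-dimensional distributions of each process, divided by $\sqrt n$. Up to sign, the limit is $\mathbb B(\theta_0(t-2)_+)$, where $\mathbb B$ is a Brownian bridge in $\mathcal H$ with the covariance operator of $\phi(X)$.

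A centred sum of $j$ draws without replacement has second moment at most $j$ times the population variance. Apply this to increments, and to projections orthogonal to the first few vectors of a basis of $\mathcal H$. It shows that replacing the time integral by a Riemann sum, and $\mathcal H$ by a finite-dimensional subspace, causes a uniformly small error.

Therefore $(Q,Q^{(1)},\dots,Q^{(B)})/n$ converges in law to $B+1$ independent copies of
$$\int_0^1\|\mathbb B(\theta_0v)\|^2dv.$$
This is the squared norm of a nonzero centred Gaussian element, so it has no atoms. The rejection probability tends to $\lfloor\alpha(B+1)\rfloor/(B+1)\le\alpha$, a contradiction. ∎

### A.3 Consequences of acceptance

We return to a general distribution satisfying Assumptions 1 and 2. Fix $t_1$ with $\mathbb P(Z>t_1)>0$. On $[0,t_1]$, the ratios $a_t/n$ and $l_t/n$ converge uniformly to positive continuous functions, and $a_t/l_t\to\theta(t)$ uniformly.

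Also $\int_0^{t_1}\bar\lambda\,dt<\infty$, because $\int\bar\lambda(t)\mathbb P(Z\ge t)dt=\mathbb P(\Delta=1)$. If $|F(t,x)|$ is bounded by a constant times $1+\lambda(t|x)+\bar\lambda(t)$, the law of large numbers and dominated convergence give
$$\int_0^{t_1}|\hat\rho_tF(t,\cdot)-\rho_tF(t,\cdot)|\,dt\to0\quad\text{in probability}. \tag{11}$$

We say that a quantity *vanishes on acceptance* if its product with the indicator of acceptance tends to zero in probability. The comparison with permuted statistics below follows the argument for uncensored data in Rindt et al. (2020).

**Lemma A.4.** *For every solver, the following quantities vanish on acceptance:*

*(i) $\sup_{t\le t_1}W_1(\hat\nu_t,\nu)$;*

*(ii) for each bounded measurable $w$ and each continuous $f$,*
$$\int_0^{t_1}w(t)\int\big(\lambda(t|x)-\bar\lambda(t)\big)f(y)\,P_t(dx,dy)\,dt .$$

*Proof.* Given the synthetic sample, each $Q^{(i)}$ has mean $O(nZ_{\max})$. Since $EZ<\infty$, we have $Z_{\max}=o_p(n)$. Acceptance implies $Q\le\max_iQ^{(i)}$, so $Q/n^2$ vanishes on acceptance.

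Next, $\|U_t-U_s\|=O(|l_t-l_s|)$, and $l_t/n$ has a continuous uniform limit. Suppose $\|U_t\|>\varepsilon n$ for some $t\le t_1$. Outside an event of probability tending to zero, $\|U\|>\varepsilon n/2$ then holds on an interval of fixed positive length inside $[0,Z_{\max}]$. It follows that $\sup_{t\le t_1}\|U_t\|/n$ vanishes on acceptance.

Now $U_t/l_t$ is the difference of the mean embeddings of $\hat\nu_t$ and $\hat\nu_0$. On probability measures supported in a fixed compact set, this embedding is weakly continuous and injective (Sejdinovic et al., 2013). By compactness its inverse is uniformly continuous for $W_1$. This proves (i).

Drawing $y$ changes $\hat\nu f$ by $-(f(y)-\hat\nu f)/(l-1)$. By (1), for $s<s'\le t_1$,
$$\hat\nu_sf-\hat\nu_{s'}f=\int_s^{s'}\frac{a}{l-1}\int\big(\lambda(t|x)-\hat\rho_t\lambda(t|\cdot)\big)f(y)\,P_t(dx,dy)\,dt+O_p(n^{-1/2}).$$
The last term is a martingale increment. Its variance is $O(1/n)$ when the process is stopped on $l$ falling below a small multiple of $n$.

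By (i) and (11), statement (ii) holds for $w=\theta1_{(s,s']}$. The inner integral in (ii) is bounded by $\sup|f|\,(\hat\rho_t\lambda+\bar\lambda)$, which converges in $L^1(dt)$. The general case follows by approximating $w/\theta$ by step functions in $L^1(\bar\lambda\,dt)$. ∎

### A.4 Proof of Theorem 5.1

Write $h(t,x)=\lambda(t|x)-\bar\lambda(t)$. By hypothesis, there is $t_1$ with $\mathbb P(Z>t_1)>0$ such that $\theta>1/2$ on $[0,t_1]$ and
$$\kappa=\int_0^{t_1}(2\theta(t)-1)\,\rho_t|h|\,dt>0.$$
Approximate the sign of $h$ by a function $f(t,x)$ that is piecewise constant in $t$ and continuous in $x$. We can arrange that $|f|\le1$ and $\int_0^{t_1}\rho_t(|h|-hf)\,dt<\kappa/2$.

By Lemma 3.1, $P_t$ is the sum of a diagonal measure with marginal $(a/l)\hat\rho_t$ and a nonnegative measure with first marginal $(1-a/l)\hat\rho_t$. Therefore
$$\int_0^{t_1}\!\!\int h(t,x)f(t,y)\,dP_t\,dt\ \ge\ \int_0^{t_1}\Big(\frac al\,\hat\rho_t(hf)-\Big(1-\frac al\Big)\hat\rho_t|h|\Big)dt .$$
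By (11), the right side converges in probability to a number at least $\kappa/2$. By Lemma A.4(ii), the left side vanishes on acceptance. The probability of acceptance thus tends to zero. ∎

### A.5 Proof of Theorem 5.2

Here $C$ is independent of $(X,T)$. For $t\le t_1$, it follows that $\rho_t$ is the law of $X$ given $T>t$, and it is continuous in $t$ in total variation. Put $S(t)=\mathbb P(T>t)$. By Kantorovich duality,
$$D(t):=S(t)W_1(\rho_t,\nu)=\max_fE\big(f(X)1\{T>t\}\big),$$
where $f$ ranges over the 1-Lipschitz functions with $\nu f=0$. We have $D(0)=0$, and $D(t_1)>0$ by hypothesis.

Take a partition $0=s_0<\dots<s_m=t_1$. Let $f_j$ be a maximizer at $s_j$, and set $f_t=f_j$ for $t\in(s_{j-1},s_j]$. Since $f_j$ is also a candidate at $s_{j-1}$,
$$D(s_j)-D(s_{j-1})\le-E\big(f_j(X)1\{s_{j-1}<T\le s_j\}\big).$$
Summing over $j$ gives
$$D(t_1)\le-\int_0^{t_1}S(t)\,\rho_t(\lambda f_t)\,dt. \tag{12}$$

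We decompose the empirical version of the integrand as
$$\hat\rho_t(\lambda f_t)=\int\lambda(t|x)\big(f_t(x)-f_t(y)\big)dP_t+\int\big(\lambda(t|x)-\bar\lambda(t)\big)f_t(y)\,dP_t+\bar\lambda(t)\,\hat\nu_tf_t .$$
After integration against $S(t)dt$, the last two terms vanish on acceptance, by Lemma A.4.

Let $R$ be the diameter of the support of $X$, and put
$$\sigma_t(x,y)=|x-y|-f_t(x)+f_t(y)\in[0,2R].$$
Since $f_t(x)-f_t(y)\ge-\sigma_t(x,y)$, for any $\Lambda>0$ the first term of the decomposition is at least
$$-\Lambda\int\sigma_t\,dP_t-2R\,\hat\rho_t\big(\lambda1\{\lambda>\Lambda\}\big).$$
By optimality of the plan, $\int\sigma_t\,dP_t=W_1(\hat\rho_t,\hat\nu_t)-\hat\rho_tf_t+\hat\nu_tf_t$. On acceptance, this bounded quantity converges in probability to
$$W_1(\rho_t,\nu)-\rho_tf_t\le2W_1(\rho_t,\rho_{s_j}),\qquad t\in(s_{j-1},s_j].$$

Suppose that the probability of acceptance does not tend to zero. Passing to the limit along a subsequence, and using (11) and (12), gives the deterministic bound
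$$D(t_1)\le2\Lambda t_1\max_j\sup_{t\in(s_{j-1},s_j]}W_1(\rho_t,\rho_{s_j})+2R\int_0^{t_1}\rho_t\big(\lambda1\{\lambda>\Lambda\}\big)dt .$$
Let the mesh tend to zero, and then let $\Lambda\to\infty$. We obtain $D(t_1)=0$, a contradiction. ∎
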